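# The Refutable Content of the Interventionist Theory of Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventionist theory of mediation replaces cross-world assumptions with claims that a trial on the components of treatment could contradict. We determine what such a trial can contradict when some variables are continuous and no bound on smoothness is assumed. For any expanded graph, with or without hidden variables, the refutable implications are exactly those that would remain if each continuous variable were hidden and only a childless proxy were recorded. For sequential separable theories with $k$ binary components and bounded overlap, we obtain them in closed form: a timing condition and $2^k$ linear inequalities. These can expose a recanting witness. But against a law that satisfies them, no test has power above its level at any sample size, even when the mediation formula is false. A trial that sets the mediator can detect the remaining mediator–outcome confounding only by replaying, in one subject, a value that arose naturally in another. In a graph without hidden variables, paired trials of this kind detect every violation, at a rate free of dimension and smoothness.

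**Keywords:** causal inference; mediation analysis; separable effects; testability

## 1. Introduction

Pearl (2001) derived the mediation formula from an independence between counterfactuals in different worlds. Robins and Richardson (2010) and Robins, Richardson and Shpitser (2020), hereafter RRS, reached it by another route. They split treatment into components and draw an expanded graph showing which variables each component affects. The formula then becomes a prediction about a future trial in which the components are assigned separately. The approach has spread under the name of separable effects (Didelez, 2019; Stensrud et al., 2021). Two of its advantages are central: it needs no intervention on the mediator, and the future trial can show it to be wrong.

With finitely many states, as in the examples of RRS, both advantages are real. But mediators are often quantities such as blood pressure, and most analyses adjust for a continuous covariate. Which implications of the theory can a trial then refute? We give a complete answer, and find that the two advantages are in conflict.

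In Section 3 we treat separable theories with any number of components and time points. Their refutable content depends only on when each component first acts and on the assumed overlap (Theorem 1). In Section 4 we treat arbitrary expanded graphs, and show that for the purpose of refutation a continuous variable is a hidden variable with a proxy (Theorem 2). This yields criteria for when a missing edge can be tested and when two graphs can be told apart. In Section 5 we allow interventions on the mediator and show what a design must do to restore testability (Theorem 3).

The closest earlier result is that of Shah and Peters (2020): conditional independence given a continuous variable admits no test with power above its level. Our Lemma 1 builds on their device of hiding information in remote digits, which has a precursor in Robins and Ritov (1997). Their theorem concerns one independence, of which nothing testable survives. For a whole graph, or under overlap, something does survive, and our task is to find all of it. The inequalities in Theorem 1 come from differential privacy. Kairouz, Oh and Viswanath (2015) showed that a private protocol among parties who each hold one bit is a post-processing of randomized responses. We use their representation, with treatment components as the parties.

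Other related work asks different questions. Gunsilius (2021) and Kwon and Roth (2024) study the implications of exclusion restrictions in the population when confounding is unrestricted. Here, by contrast, the theory may be false in the population and still escape every test. Huber, Kloiber and Lafférs (2026) propose tests of full mediation, and Levis and Bonvini (2026) bound separable effects in the presence of a recanting witness.

## 2. Trials On The Components Of A Treatment

### 2.1 Expanded Graphs And Their Trial Laws

An *expanded graph* $\mathcal G$ is a DAG with three kinds of vertex: binary components $X_1,\dots,X_k$, which have no parents; measured variables $V=(V_1,\dots,V_K)$; and hidden variables with Euclidean state spaces. We omit the original treatment, whose only role is to set all components to a common value.

A measured variable is *discrete* if it has a finite state space with at least two points. It is *continuous* if it takes values in some $\mathbb R^d$. Densities are with respect to counting and Lebesgue measure.

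A *trial law* is a family $P=(P_x)$ of distributions of $V$, with densities $p_x$, one for each arm $x\in\{0,1\}^k$. The model $\mathcal M(\mathcal G)$ consists of the trial laws obtained by giving each non-component vertex a conditional distribution, or kernel, given its parents. Kernels of measured variables must have densities.

This is the g-formula implied by the population SWIG of RRS. Every such law is also generated by structural equations on $\mathcal G$ with independent errors. Our results therefore apply under either reading of the graph.

### 2.2 Refutable Versus Irrefutable Laws

A *design* of size $s$ assigns $s$ subjects to arms, one at a time, using any rule based on earlier records and external randomization. A *test* $\phi$ is a $[0,1]$-valued function of all the records, interpreted as the probability of rejection. Its *level* for a model $\mathcal M$ is $\sup_{Q\in\mathcal M}E_Q\phi$.

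**Definition.** A trial law $P$ is *irrefutable* for $\mathcal M$ if $E_P\phi\le\sup_{Q\in\mathcal M}E_Q\phi$ for every $s$, every design and every test. It is *refutable* if there are designs and tests whose level and whose type II error at $P$ both tend to zero exponentially in $s$.

Let $d(P,P')$ be the largest total variation distance between corresponding arms. Coupling the subjects one at a time gives

$$|E_P\phi-E_{P'}\phi|\le s\,d(P,P'). \tag{1}$$

Hence a limit of irrefutable laws is irrefutable.

#### Example: The Nicotine-Free Cigarette

In the main example of RRS the components are nicotine $N$ and the other constituents $O$ of a cigarette, and $Y$ is myocardial infarction. We take the mediator $M$ to be continuous blood pressure. The *basic graph* has edges $N\to M\to Y$ and $O\to Y$. It asserts that $p_{no}(m,y)=g(m\mid n)\,g(y\mid m,o)$, and so predicts the mediation formula

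$$E_{01}Y=\int E_{11}[Y\mid M=m]\;p_{00}(m)\,dm. \tag{2}$$

Suppose that in truth $M$ is uniform on $[0,1]$ and independent of $Y$ in every arm. Let the risk be $2/3$ when $n=1$ and $1/3$ when $n=0$. Nicotine then doubles the risk, and blood pressure plays no part. The two sides of (2) are $1/3$ and $2/3$.

Now cut $[0,1]$ into $b$ equal intervals and mark one half of each by tossing a coin. Consider a population in which $M$ falls in a marked half with probability $2/3$ when $n=1$ and $1/3$ when $n=0$, and is otherwise uniform. Let $Y=1$ exactly when $M$ is in a marked half. This population obeys the basic graph, and its mediator densities differ between arms by a factor of only two. Yet, averaged over the marks, its records have the same distribution as the true ones unless two subjects fall in the same interval. Since $b$ is arbitrary, the truth is irrefutable.

### 2.3 Labelled Models

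We now put this construction in general form. In a *labelled model* on $\mathcal G$, each continuous variable has a finite set of labels and finitely many disjoint *cells* of finite positive volume. Its *state* is a pair (cell, label). Every other vertex takes finitely many values, and its state is its value.

States are generated along $\mathcal G$, each from a kernel given the states of its parents. For each continuous variable, the record shows an independent uniform point of its cell. Labels are not recorded.

**Lemma 1.** *Let $\tilde P$ be the trial law of a labelled model on $\mathcal G$ with $q$ continuous variables. For each integer $b\ge1$ there is a random law $Q^\sigma\in\mathcal M(\mathcal G)$ such that, for every design of size $s$ and every test,*

$$|E_{\tilde P}\phi-E_\sigma E_{Q^\sigma}\phi|\le \frac{q\,s^2}{2b}.$$

*Under each $Q^\sigma$, the record is obtained from the states by a randomization that does not involve $x$.*

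*Proof:* Let $W$ be continuous with $\ell$ labels. Cut each of its cells into $b$ numbered boxes of equal volume, and each box into $\ell$ numbered pieces of equal volume. For each $W$ and each box number, choose independently a uniform bijection from labels to piece numbers. Let $\sigma$ denote these bijections.

Given $\sigma$, generate the states as in the labelled model. To record $W$, choose a box of its cell uniformly, and then a uniform point of the piece assigned to its label. The state of $W$ can be read from this point. Every kernel can therefore be written as a function of the values of the parents, so the resulting law $Q^\sigma$ is in $\mathcal M(\mathcal G)$.

If each subject used a fresh independent copy of $\sigma$, the records would follow $\tilde P$. Draw all box numbers in advance. When the subjects have distinct numbers for each $W$, they consult independent bijections in either case, and the two experiments have the same conditional law. The contrary event has probability at most $q\binom s2/b$. ∎

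To pass from labelled models to general laws we use histograms. A *grid* for a continuous variable divides a large cube into congruent small cubes. Its *classes* are the small cubes and the complement of the large one. The cell of a small cube is the cube itself, and the cell of the complement is any fixed cube inside it.

Given a choice $\mathcal A$ of grids, let $P^{\mathcal A}$ be the trial law of the classes, with discrete variables left unchanged. Let $\bar P$ be the law obtained by replacing each class with an independent uniform point of its cell. Since histograms converge in $L^1$, we have $d(P,\bar P)\to0$ as the grids become larger and finer.

## 3. Separable Theories

### 3.1 The Refutable Implications

Let $V_1,\dots,V_K$ be in temporal order. A *sequential separable theory* assigns to each $V_j$ at most one governing component $c(j)$, and asserts that

$$p_x(v)=\prod_{j=1}^K g_j(v_j\mid v_1,\dots,v_{j-1},x_{c(j)}). \tag{3}$$

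If $V_j$ has no governing component, the last argument is absent. A variable with two components as parents would be a recanting witness, and (3) says that there is none. We assume that each component governs some variable, and write $\tau(i)=\min\{j:c(j)=i\}$.

Identification also requires positivity, which we quantify. For constants $\rho_i\in[0,1)$, the *overlap* condition is

$$\rho_i\,p_x\le p_{x'}\quad\text{a.e., whenever } x,x' \text{ differ only in coordinate } i. \tag{4}$$

This bounds by $1/\rho_i$ the weights that carry one arm to another. Taking $\rho_i=0$ imposes nothing. Let $\mathcal M(c,\rho)$ be the set of laws satisfying (3) and (4).

**Theorem 1.** *Suppose that for each $i$, either $V_{\tau(i)}$ is continuous or $\tau(i)=K$. A trial law $P$ is irrefutable for $\mathcal M(c,\rho)$ if and only if the following conditions hold.*

*(i) For each $j$, the law of $(V_1,\dots,V_j)$ under $P_x$ does not depend on those $x_i$ with $\tau(i)>j$.*

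*(ii) For each $r\in\{0,1\}^k$,*

$$\sum_x p_x(v)\prod_{i:\,x_i\ne r_i}(-\rho_i)\ \ge\ 0\quad\text{a.e.}$$

*Every other trial law is refutable.*

*Proof:* We first show that each law in the model satisfies both conditions. Condition (i) is immediate from (3). For (ii), group the factors of (3) by component:

$$p_x(v)=h_0(v)\prod_i h_i(v,x_i).$$

The sum in (ii) is then

$$h_0(v)\prod_i\{h_i(v,r_i)-\rho_i\,h_i(v,1-r_i)\}.$$

This is zero if $h_0(v)=0$, or if $h_i(v,0)=h_i(v,1)=0$ for some $i$. Otherwise, for each $i$ we may choose the other coordinates to make their factors positive. Condition (4) then shows that the $i$th bracket is nonnegative.

If $P$ violates (i) or (ii), there is a set $B$ such that the probabilities $P_x(B)$ violate a linear constraint that holds throughout the model. Allocate subjects equally to the arms and estimate these probabilities by frequencies. Hoeffding's inequality shows that $P$ is refutable.

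Now suppose that (i) and (ii) hold. Let $F(r\mid x)$ be the law of the vector $R$ obtained by flipping each $x_i$ independently with probability $\rho_i/(1+\rho_i)$. Let $t_r$ be the sum in (ii) divided by $\prod_i(1-\rho_i)$. The matrices

$$\frac1{1+\rho_i}\begin{pmatrix}1&\rho_i\\ \rho_i&1\end{pmatrix},\qquad \frac1{1-\rho_i}\begin{pmatrix}1&-\rho_i\\ -\rho_i&1\end{pmatrix}$$

are inverses, so

$$p_x=\sum_r F(r\mid x)\,t_r. \tag{5}$$

The rows of the second matrix sum to one. Hence each $t_r$ integrates to one, and the family $(t_r)$ inherits (i). By (ii), it is a trial law, which we call $T$.

Fix grids $\mathcal A$. By (i), $T_r^{\mathcal A}$ is a product of conditional probabilities in which the $j$th factor depends on $r$ only through those $r_i$ with $\tau(i)\le j$. Build a labelled model as follows. At step $j$, first draw $R_i$ from $x_i$ if $j=\tau(i)$. Then draw the class of $V_j$ from the $j$th factor, evaluated at the $R_i$ drawn so far. If $V_{\tau(i)}$ is continuous, let $R_i$ be its label. Otherwise $\tau(i)=K$, and $R_i$ is not needed again.

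Each step uses only earlier states and $x_{c(j)}$, so this is a labelled model on the graph of (3). By (5), its trial law is $\bar P$. The joint law of $R$ and the classes is $F(r\mid x)T_r^{\mathcal A}$, which satisfies (4). That property is preserved by any randomization not involving $x$, so the laws $Q^\sigma$ of Lemma 1 lie in $\mathcal M(c,\rho)$. Letting $b\to\infty$ shows that $\bar P$ is irrefutable. By (1), so is $P$. ∎

**Remarks:**

1. The conditions involve $c$ only through $\tau$. Two theories may agree on when each component first acts but disagree about every later variable, and so give different identifying formulae. No valid test of either has power above its level against the other.

2. Suppose only that overlap holds for some unknown $\rho_i>0$. Then (i) is the entire refutable content. Indeed, if $P$ satisfies (i), then $\sum_rF(r\mid x)P_r$ satisfies (i) and (ii), and it converges to $P$ as $\rho\to0$.

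3. Infinite precision is not essential. Lemma 1 requires only that cells can be cut into pieces of equal probability. In the basic graph with discrete $Y$, let $M$ consist of ten biomarkers recorded to finite precision, each ending in a uniform decimal digit independent of everything else. We may take $\ell=2$ and $b=5\times10^9$. If (i) and (ii) hold, then with $10{,}000$ subjects the power of any test exceeds its level by at most $0.01$.

### 3.2 Consequences For The Mediation Formula

Let $\mathcal M_\rho$ be the theory of the basic graph with continuous $M$, overlap $\rho_N=\rho$, and $\rho_O=0$. Theorem 1 says that its refutable content is

$$p_{n0}(m)=p_{n1}(m),\qquad \rho\,p_{no}(m,y)\le p_{1-n,o}(m,y). \tag{6}$$

The condition $Y\perp N\mid M,O$, on which (2) rests, survives only as a bound on a density ratio. The point prediction (2) is replaced by an interval.

**Corollary 1.** *Let $Y$ be binary and $\rho>0$. Fix the arms $P_{00}$ and $P_{11}$, and suppose the ratio of their mediator densities lies in $[\rho,1/\rho]$. Over the irrefutable trial laws with these two arms, $E_{01}Y$ takes exactly the values in $[\int l,\int u]$, where*

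$$l(m)=\max\{\rho\,p_{11}(m,1),\ p_{00}(m)-p_{11}(m,0)/\rho\},$$

$$u(m)=\min\{p_{11}(m,1)/\rho,\ p_{00}(m)-\rho\,p_{11}(m,0)\}.$$

*Proof:* By (6), $p_{01}$ must have mediator density $p_{00}(m)$ and lie between $\rho p_{11}$ and $p_{11}/\rho$. This is equivalent to $l(m)\le p_{01}(m,1)\le u(m)$, with $p_{01}(m,0)$ determined by subtraction. These limits are compatible, since $p_{00}(m)p_{11}(1\mid m)$ lies between them. The separate constraints on $p_{10}$ are met by $p_{11}(m)p_{00}(y\mid m)$. ∎

The limits have the form of the sensitivity bounds of Tan (2006). They appear here although the theory under test allows no confounding. For example, let $\rho=1/2$, let the mediator densities agree, and let $p_{11}(1\mid m)=1/2$. The formula predicts a risk of $1/2$, but a risk anywhere from $1/4$ to $3/4$ can occur without refuting it.

RRS (Section 3.2) note that their identifying conditions admit consistent tests. With a continuous mediator this fails, even if no uniformity over the model is required.

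**Proposition 1.** *Let $Y$ be binary and $\rho\in(0,1)$. Suppose a sequence of designs and tests satisfies $\limsup_s E_Q\phi_s\le\alpha$ for each $Q\in\mathcal M_\rho$. For every $\beta>\alpha$ there is a law $P$ that satisfies (6) and violates (2), and for which $E_P\phi_s\le\beta$ for all large $s$.*

The proof is in the Appendix. It is a category argument in the tradition of Dembo and Peres (1994). Boeken et al. (2026) prove a related result for finite-precision tests of conditional independence.

### 3.3 Detecting A Recanting Witness

When both components have bounded overlap, (ii) is stronger than (4). For two components, it consists of

$$p_{00}+\rho_N\rho_O\,p_{11}\ \ge\ \rho_N\,p_{10}+\rho_O\,p_{01}$$

and the three inequalities obtained by relabelling levels. These limit the interaction between components.

**Corollary 2.** *Put $\lambda_i=(1-\rho_i)/(1+\rho_i)$. If (ii) holds and $Z$ is any $[0,1]$-valued function of $V$, then*

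$$\Big|\sum_x(-1)^{x_1+\dots+x_k}E_xZ\Big|\le 2^{k-1}\prod_i\lambda_i .$$

*The bound is attained by a law satisfying (i) and (ii).*

*Proof:* By (5), the contrast equals $\prod_i\lambda_i$ times the same contrast under $T$. The latter is at most $2^{k-1}$ in absolute value. For equality, let $V_K$ reveal the parity of $r$ under $T_r$, let the other variables be independent noise, and let $Z$ be that parity. ∎

Suppose, for instance, that the risk is $2/3$ when $n=o$ and $1/3$ otherwise, and that the other variables are independent noise. Condition (i) holds, and so does overlap with $\rho_N=\rho_O=1/2$. But the contrast is $2/3$ and the bound is $2/9$. A four arm trial thus refutes separability by comparing four proportions. The same gap for the parity function is known in two-party privacy (Goyal et al., 2013).

Condition (ii) is preserved when variables are dropped or coarsened. Its failure therefore excludes separability with the stated overlap at every finer level of description, measured or not.

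## 4. General Expanded Graphs

We now allow any expanded graph, with hidden variables and any mixture of discrete and continuous measurements.

Form the *shadow graph* $\mathcal G^\dagger$ by renaming each continuous measured variable $W$ as $W^*$ and declaring it hidden, with its edges unchanged. Then add $W$ as a childless measured vertex whose only parent is $W^*$.

Given grids $\mathcal A$, let each such $W$ take its classes as values. Let $\mathcal S(\mathcal G,\mathcal A)$ be the closure of the set of trial laws generated by $\mathcal G^\dagger$ when the hidden variables have arbitrary finite state spaces. This is a hidden variable model for a finite table.

**Theorem 2.** *A trial law $P$ is irrefutable for $\mathcal M(\mathcal G)$ if and only if $P^{\mathcal A}\in\mathcal S(\mathcal G,\mathcal A)$ for every choice of grids. Every other trial law is refutable.*

*Proof:* Let $Q\in\mathcal M(\mathcal G)$. Write each of the $h$ non-component vertices as a measurable function of its parents and an independent uniform error. Let $W^*$ be the exact value of a continuous variable, and let $W$ be its class. This represents $Q^{\mathcal A}$ on $\mathcal G^\dagger$.

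To make the state spaces finite, replace the law of each error by the empirical distribution of $L$ independent draws. Each entry of the resulting table is an average of $L^h$ indicators, whose common mean is the corresponding entry of $Q^{\mathcal A}$. Two of these indicators are independent unless they share a draw, so the average has variance at most $h/L$. Letting $L\to\infty$ gives $Q^{\mathcal A}\in\mathcal S(\mathcal G,\mathcal A)$.

If $P^{\mathcal A}$ is outside this closed set, it lies at some distance $\eta>0$ from it in the maximum norm. Allocate subjects equally to the arms, and reject when the empirical table is more than $\eta/2$ from the set. Hoeffding's inequality and a union bound show that $P$ is refutable.

Conversely, suppose the condition holds and fix $\mathcal A$. A finite model on $\mathcal G^\dagger$ is a labelled model on $\mathcal G$: the label of $W$ is the value of $W^*$, and its cell is that of its class. The trial law of this labelled model is irrefutable by Lemma 1. Such laws approximate $\bar P$, because $P^{\mathcal A}\in\mathcal S(\mathcal G,\mathcal A)$. In turn, $\bar P$ approximates $P$. Apply (1). ∎

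Thus the inequality constraints of hidden variable models, for which Navascués and Wolfe (2020) give a convergent hierarchy, govern even graphs in which everything is measured.

### 4.1 Which Missing Edges Can Be Tested?

Say that a vertex of $\mathcal G^\dagger$ *reaches* $V_j$ if it has a directed path to $V_j$ on which every intermediate vertex is hidden.

**Corollary 3.** *(a) Adding an edge $X_i\to V_j$ to $\mathcal G$ leaves the irrefutable laws unchanged if and only if $X_i$ reaches $V_j$.*

*(b) Adding a hidden common cause of two measured variables leaves the irrefutable laws unchanged if some hidden vertex of $\mathcal G^\dagger$ reaches both.*

In the basic graph, $N$ reaches $Y$ through $M^*$. So neither a direct effect of nicotine nor mediator–outcome confounding can be detected.

The second conclusion does not need a continuous mediator. Let $M$ and $Y$ be binary, and let a continuous baseline covariate $C$ be a parent of both. Then $C^*$ reaches both, and their unmeasured confounding is again irrefutable. This includes confounding that a component trial would detect if the covariate were discrete.

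### 4.2 Which Graphs Can Be Told Apart?

Let $\mathrm{de}(w)$ be the set of measured descendants of a vertex $w$, including $w$ if it is measured. Let $\mathcal K(\mathcal G)$ be the family of all subsets of the sets $\mathrm{de}(w)$, as $w$ ranges over the non-component vertices.

**Corollary 4.** *Consider two expanded graphs with the same components and measured variables, in both of which every measured variable with a child is continuous. They have the same irrefutable laws if and only if they have the same sets $\mathrm{de}(X_i)$ and the same family $\mathcal K$.*

Both corollaries are proved in the Appendix. For such graphs a trial can learn which variables a component affects, and which sets of variables have a common source. It can learn nothing further about the routes of those effects.

## 5. Trials That Intervene On The Mediator

We now suppose that measured variables can be set. For a graph without hidden variables, the theory then makes a further claim: when the measured parents of $V_j$ are set, $V_j$ follows the same kernel as when they arise naturally.

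For the basic graph with discrete $Y$, a *system* is a pair $(P,\kappa)$. Here $P$ is the trial law, and $\kappa(y\mid n,o,m)$ is the law of $Y$ when $M$ is set to $m$. Let $\mathcal M_\rho^+$ consist of the systems in which $\kappa$ is free of $n$, $P\in\mathcal M_\rho$, and $p_{no}(y\mid m)=\kappa(y\mid o,m)$.

For each subject, a design now chooses an arm and either lets $M$ arise naturally or imposes a value. In the latter case the natural value is not seen. A *replay* occurs if an imposed value equals the natural value of an earlier subject.

**Theorem 3.** *(a) In the basic graph with continuous $M$ and discrete $Y$, suppose that $P$ satisfies (6) and $\kappa$ is free of $n$. For every design and every test of level $\alpha$ for $\mathcal M^+_\rho$,*

$$E_{(P,\kappa)}\phi\le\alpha+\Pr\nolimits_{(P,\kappa)}(\text{a replay occurs}).$$

*(b) Let $\mathcal G$ be any expanded graph without hidden variables, and suppose the true trial law is not in $\mathcal M(\mathcal G)$. Then some paired replay design has a contrast with values in $[-1,1]$ whose mean is zero under the theory and is $\Delta\ne0$ in truth. With at least $8\Delta^{-2}\log(2/\alpha)$ pairs, this gives a test of level at most $\alpha$ and power at least $1-\alpha$.*

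*Proof:* Part (a) is proved in the Appendix. For (b), order the variables topologically, and choose an arm $x$, an index $j$ and a set $B$. Observe a *donor* in arm $x$. Give a fresh *recipient* the same levels of the component parents of $V_j$, with the other components set to zero. Set the recipient's measured parents of $V_j$ to the donor's values, and let $V_j'$ be the recipient's response. Writing $V_{<j}$ for the donor's history, put

$$D=1\{(V_{<j},V_j)\in B\}-1\{(V_{<j},V_j')\in B\}.$$

Under the theory, $V_j$ and $V_j'$ have the same law given $V_{<j}$, so $ED=0$.

Conversely, suppose that $ED=0$ for all $x$, $j$ and $B$. Then in every arm, the conditional law of $V_j$ given $V_{<j}$ equals the recipient's response law. That law depends only on the parents of $V_j$, so $P\in\mathcal M(\mathcal G)$. Hence, if $P\notin\mathcal M(\mathcal G)$, some choice has $\Delta=ED\ne0$.

With $u$ independent pairs, reject when the average of $D$ exceeds $\{2\log(2/\alpha)/u\}^{1/2}$ in absolute value. Hoeffding's inequality gives both the level and the power. ∎

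**Remarks:**

1. Part (a) applies when $N$ affects $Y$ only through $M$, but $M$ and $Y$ have an unmeasured common cause and (6) holds. Randomizing $M$ over fixed levels, or drawing it from any density, has no power against this alternative. Nor does any adaptive rule that stops short of exact repetition.

2. Part (b) needs neither overlap nor smoothness. In the cigarette example, the donor smokes nicotine-free cigarettes, and the recipient is held at the donor's blood pressure. The design is a form of yoked control. It resembles the crossover design of Imai, Tingley and Yamamoto (2013), but uses two subjects and so needs no assumption about carryover.

## 6. Conclusion

With continuous measurements, a trial on treatment components can test timing, common ancestry and, under stated overlap, the absence of a recanting witness. It cannot test the mediation formula beyond these constraints. To do so one must either assume a quantitative restriction, such as a known bound on smoothness, or intervene on the mediator, which the interventionist theory was designed to avoid.

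Our results have three limits. The explicit inequalities of Theorem 1 require binary components. Theorem 2 reduces the general problem to a finite hidden variable model, whose inequalities are not always known in closed form. Theorem 3(a) concerns the basic graph, and does not cover designs that observe a subject's natural mediator value before replacing it.

## 7. Appendix

### 7.1 Proof Of Proposition 1

A trial law belongs to $\mathcal M_\rho$ exactly when it satisfies (6) and

$$p_{0o}(m,y)\,p_{1o}(m)=p_{1o}(m,y)\,p_{0o}(m)\quad\text{a.e., for }o=0,1.$$

These conditions survive $L^1$ limits, as one sees by passing to a subsequence that converges almost everywhere. Thus $(\mathcal M_\rho,d)$ is a complete metric space.

The sets

$$\{Q\in\mathcal M_\rho:\ E_Q\phi_s\le\beta\text{ for all }s\ge s_0\},\qquad s_0=1,2,\dots,$$

are closed by (1), and they cover $\mathcal M_\rho$. By Baire's theorem, one of them contains every $Q\in\mathcal M_\rho$ with $d(Q,Q^0)\le\varepsilon$, for some $Q^0\in\mathcal M_\rho$ and $\varepsilon\in(0,1)$. Fix the corresponding $s_0$.

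The two mediator distributions of $Q^0$ are atomless. By Lyapunov's convexity theorem, there is a set $I$ to which both give probability $\varepsilon$. Choose a subset of $I$ of finite positive volume.

Consider the labelled model in which this subset is the only cell of $M$. Let the label $R$ be $n$ flipped with probability $\rho/(1+\rho)$, and let $Y=R$. Let $P^*$ be its trial law, and let $Q^\sigma\in\mathcal M_\rho$ be the laws supplied by Lemma 1. In each arm, define

$$P=Q^0|_{\{M\notin I\}}+\varepsilon P^*,\qquad P^\sigma=Q^0|_{\{M\notin I\}}+\varepsilon Q^\sigma .$$

The two parts of $P^\sigma$ have disjoint sets of mediator values. Hence $P^\sigma\in\mathcal M_\rho$, and $d(P^\sigma,Q^0)\le\varepsilon$. It follows that $E_{P^\sigma}\phi_s\le\beta$ for all $s\ge s_0$.

A subject from $P$ can be simulated by tossing a coin with success probability $\varepsilon$. On success we sample from $P^*$, and otherwise from the fixed law $Q^0(\cdot\mid M\notin I)$. The same simulation turns $Q^\sigma$ into $P^\sigma$. Lemma 1 therefore gives $E_P\phi_s\le\beta+s^2/(2b)$ for $s\ge s_0$. The law $P$ does not depend on $b$, so $E_P\phi_s\le\beta$.

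Finally, $P$ satisfies (6), while the two sides of (2) differ by $\varepsilon(1-\rho)/(1+\rho)$. ∎

### 7.2 Proof Of Corollary 3

Suppose that $X_i$ reaches $V_j$. Enlarge the states of the hidden vertices on the path so that they pass on $x_i$. This simulates the new edge within $\mathcal G^\dagger$. If $V_j$ is continuous, the path passes through $V_j^*$, which is where the new edge points.

In (b), generate the new common cause at the hidden vertex that reaches both variables, and pass it along both paths. In either case the finite shadow models are unchanged, and Theorem 2 applies.

Now suppose that $X_i$ does not reach $V_j$. Fix a value for every discrete measured variable other than $V_j$, and let $H$ be the event that they all take these values. Represent a finite model on $\mathcal G^\dagger$ by structural equations with independent errors. Let $\tilde V_j$ be the value of $V_j$ when those variables are set to the fixed values.

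Every directed path from $X_i$ to $V_j$ passes through one of the variables so set. Thus $\tilde V_j$ does not depend on $x_i$. Also $V_j=\tilde V_j$ on $H$. For arms $x,x'$ differing only in coordinate $i$, and any set $B$ of classes, it follows that

$$|P_x(V_j\in B)-P_{x'}(V_j\in B)|\le P_x(H^c)+P_{x'}(H^c).$$

This inequality persists in the closure. Once the edge is added, the model contains a law under which $H$ is certain and the class of $V_j$ reveals $x_i$. That law violates the inequality, so it is refutable for $\mathcal M(\mathcal G)$. ∎

### 7.3 Proof Of Corollary 4

Under the hypothesis, every measured vertex of $\mathcal G^\dagger$ is childless. We claim that its finite models generate exactly the following laws. There is one independent finite source for each maximal set in $\mathcal K(\mathcal G)$. The class of $V_j$ is a function of the sources whose sets contain $V_j$, and of the $x_i$ with $V_j\in\mathrm{de}(X_i)$.

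In one direction, represent each finite kernel by an independent finite error. Merge that error into the source of a maximal set containing the measured descendants of its vertex. In the other direction, generate each source at a vertex having its set as measured descendants, and let every hidden vertex pass on all that it receives. This proves the claim. Theorem 2 now shows that the stated conditions are sufficient.

For necessity, suppose first that $V_j\in\mathrm{de}(X_i)$ in the first graph only. A law under which $V_j$ reveals $x_i$, with the other variables independent noise, is irrefutable for the first graph and refutable for the second.

Suppose next that a set $S$ belongs to $\mathcal K$ for the first graph only, so that $|S|\ge2$. Take a law under which all variables in $S$ reveal one common fair bit, and are otherwise independent noise. It is irrefutable for the first graph.

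In the second graph, each source affects at most $|S|-1$ members of $S$. Finner's (1992) inequality states that if events $B_j$ depend on independent sources, and each source affects at most $a$ of them, then

$$\Pr\Big(\bigcap_j B_j\Big)\le\prod_j\Pr(B_j)^{1/a}.$$

This inequality persists in the closure. Let $B_j$ be the event that $V_j$ shows the bit to be one. We obtain $1/2\le2^{-|S|/(|S|-1)}$, which is false. So the law is refutable for the second graph. Steudel and Ay (2015) detect common ancestors by a similar inequality for entropies. ∎

### 7.4 Proof Of Theorem 3(a)

Replacing $P$ by $\bar P$ changes both the power and the probability of a replay by at most $s\,d(P,\bar P)$. It therefore suffices to treat $P=\bar P$.

By (5), a subject whose mediator arises naturally is then generated as follows. Draw $R$ by flipping $n$ with probability $\rho/(1+\rho)$. Draw a cell $C$ from a law $t(C\mid R)$, and draw $M$ uniformly in $C$. Finally draw $Y$ from a kernel $t(y\mid C,R,o)$.

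Cut each cell into $b$ congruent cubes, called boxes, and each box into $\ell\ge2$ pieces of equal volume. Independently in each box, choose an ordered pair of distinct pieces uniformly, and mark them $0$ and $1$. Let $\sigma$ denote the marks.

Define a system as follows. For the natural mediator, draw $R$ and $C$ as before, then a uniform box in $C$, and then a uniform point of its piece marked $R$. Whether $m$ is natural or imposed, draw the outcome from

$$\kappa^\sigma(y\mid o,m)=\begin{cases}t(y\mid C,r,o)&\text{if } m\in C \text{ lies in a piece marked } r,\\ \kappa(y\mid o,m)&\text{otherwise.}\end{cases}$$

This system belongs to $\mathcal M_\rho^+$ for every $\sigma$.

Compare two experiments. In the first, $\sigma$ is drawn and the design is run on this system. In the second, the design is run on $(P,\kappa)$, and $\sigma$ is drawn independently and has no effect. Call a step *bad* if:

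1. a natural value falls in a box containing an earlier natural or imposed value;
2. an imposed value falls in a box containing an earlier natural value; or
3. an imposed value falls in a marked piece.

In both experiments, expose the marks of a box when a value is first imposed in it. Before the first bad step, the marks of an unvisited box are uniform and independent of everything recorded or exposed. Hence, in both experiments, a natural value in an unvisited box is uniform there, and its outcome follows $t(\cdot\mid C,R,o)$. An imposed value outside the marked pieces gives an outcome following $\kappa$ in both. The experiments can therefore be coupled to agree until the first bad step.

The first experiment rejects with probability at most $\alpha$. It remains to bound the probability of a bad step in the second.

Given its cell and the past, a natural value has a uniform box. So a step of type 1 occurs with probability at most $s^2/b$. The marks are independent of the records, so a step of type 3 occurs with probability at most $2s/\ell$.

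A step of type 2 requires an imposed value within distance $\delta_b$ of an earlier natural value, where $\delta_b$ is the largest diameter of a box. The law of the records in the second experiment does not depend on $b$ or $\ell$. As $b\to\infty$, the probability of this event therefore tends to the probability of a replay. Letting $b,\ell\to\infty$ completes the proof. ∎
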